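# THE FORTET–MOURIER ORDER OF TWO-STAGE STOCHASTIC PROGRAMS WITH RANDOM RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear two-stage stochastic programs with fixed recourse are, under standard assumptions, Lipschitz stable with respect to the Fortet–Mourier metric of order 2. The extension to random recourse by Römisch and Wets uses a metric built from an unspecified growth function. We determine how fast this function may have to grow. Consider models with affine data, complete recourse, and a strictly feasible dual that have $k\ge2$ random rows in the recourse matrix and $s\ge2$ random parameters. The largest order needed for such models is $\binom{k+s-1}{s}$, up to a factor $C^{\min\{k,s\}}$ with an absolute constant $C$. Below the order attained by our examples, optimal values and ε-approximate solution sets can be discontinuous. The upper bound $C^{\min\{k,s\}}\binom{k+s}{s}$ holds under the original hypotheses of Römisch and Wets. We also construct models of size $O(n^2)$ that satisfy those hypotheses, have uniformly distributed parameters, and require of the order of $2^{2^n}$ samples for their empirical approximation.

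**Key words.** stochastic programming, random recourse, Fortet–Mourier metrics, approximate solutions, lower bounds, empirical approximation

**AMS subject classifications.** 90C15, 90C31, 14P10

## 1. Introduction.

A linear two-stage stochastic program selects a decision before a random vector $\xi$ is observed and pays for a correction afterwards. It has the form

$$\min\Big\{\int_\Xi f_0(\xi,x)\,P(d\xi):x\in X\Big\},\qquad f_0(\xi,x)=cx+\Phi(\xi,h(\xi)-T(\xi)x),\tag{1.1}$$

where $X$ and $\Xi\subseteq\mathbb R^s$ are nonempty polyhedra. The second-stage value and the dual feasible set are

$$\Phi(\xi,u)=\inf\{q(\xi)y:W(\xi)y=u,\ y\ge0\},\qquad D(\xi)=\{z\in\mathbb R^d:W(\xi)^\top z\le q(\xi)\}.$$

Throughout, $q,W,h,T$ are affine in $\xi$. A row of $W$ is called *random* if it depends on $\xi$. We write $v(P)$ for the optimal value of (1.1) and $S_\varepsilon(P)$ for its set of ε-approximate solutions.

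Perturbations of $P$ are commonly measured by the Fortet–Mourier metrics

$$\zeta_r(P,Q)=\sup_{f\in\mathcal F_r}\Big|\int_\Xi f\,d(P-Q)\Big|,\qquad r\ge1,$$

where $\mathcal F_r$ consists of the functions satisfying $|f(\xi)-f(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^{r-1}\|\xi-\xi'\|$ on $\Xi$. We define the *order* of the model as the infimum of those $r\ge1$ for which the functions $f_0(\cdot,x)$, with $x$ in any given bounded subset of $X$, lie in a common multiple of $\mathcal F_r$.

Suppose that $r$ exceeds the order, $P$ has a finite $r$th moment, and the solution set of (1.1) is nonempty and bounded. Then the results of Römisch and Wets [15, sections 2 and 3] provide a constant $L$ such that

$$|v(P)-v(Q)|\le L\zeta_r(P,Q),\qquad d_\infty(S_\varepsilon(P),S_\varepsilon(Q))\le\frac L\varepsilon\,\zeta_r(P,Q)\tag{1.2}$$

for all small $\varepsilon>0$ and all $Q$ with $L\zeta_r(P,Q)<\varepsilon$. Here $d_\infty$ is the Pompeiu–Hausdorff distance. The order thus tells how many moments a scenario approximation has to control.

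For fixed recourse the order is at most 2 under the usual feasibility assumptions [13]. Random recourse is treated in [15, Proposition 3.3 and Corollary 3.6] under hypotheses equivalent to the following.

**(A)** The set $D(\xi)$ is nonempty and bounded for every $\xi\in\Xi$, and $D$ is $d_\infty$-Lipschitz continuous on bounded subsets of $\Xi$.

The metric obtained there is expressed through the growth of the Lipschitz modulus of $D$, and this growth is not estimated. Further stability results for full random recourse are given in [4, 7], and problem-dependent transport costs are studied in [12]. We know of no earlier determination of the worst-case order.

Besides (A), we use the regularity condition of linear programming (cf. [14]), namely complete recourse together with strict dual feasibility.

**(R)** For every $\xi\in\Xi$, the set $D(\xi)$ is bounded and contains a point $z$ with $W(\xi)^\top z<q(\xi)$.

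Condition (R) implies (A) (Lemma 3.1). Let $r_A(k,s)$ and $r_R(k,s)$ be the suprema of the orders of all models that satisfy (A) and (R), respectively, and have at most $k$ random rows and $s$ parameters. All other dimensions are unrestricted. Our main result (Theorems 3.2 and 3.6) states that, for $k,s\ge2$,

$$C^{-\min\{k,s\}}\binom{k+s-1}{s}\le r_R(k,s)\le C^{\min\{k,s\}}\binom{k+s-1}{s},\tag{1.3}$$

$$r_R(k,s)\le r_A(k,s)\le C^{\min\{k,s\}}\binom{k+s}{s}.\tag{1.4}$$

Hence $r_R(k,s)$ is $\Theta(k^s)$ for fixed $s$, is $\Theta(s^{k-1})$ for fixed $k$, and is $2^{\Theta(s)}$ for $k=s$.

Two thresholds appear under (R). With one random row the order is bounded by an absolute constant, while with two it can be as large as $s$. If $\Xi$ is a box and each parameter occurs in at most one entry of $(W,q)$, the order is $O(k)$, while two occurrences allow the order $2^{k-1}$.

The lower bounds use chains of repeated powers, a classical device for the effective Nullstellensatz and for Łojasiewicz exponents (see [8] and [1, Example 1]). We realize such chains in regular recourse problems with few rows or few parameters. The upper bounds are proved by perturbing an optimization problem and counting its critical points, in the spirit of [6, 9]. The general exponents in [1, 9] are exponential in the number of variables, so they do not yield (1.3). Polynomial dependence on the number of variables is known in the related setting of few quadratic equations [3]. The count that fits the primal-dual structure of (1.1) is carried out in section 2.

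Section 3 contains the bounds on the order. In section 4 we examine the assumptions behind the multiperiod estimate of [15], and section 5 concerns empirical approximations.

## 2. Growth of parametric optimal values.

For positive integers $N$ and $K$, let $\mathcal A(N,K)$ be the set of functions $\psi:\mathbb N\to[-\infty,\infty]$ with the following property. There are nonzero polynomials $R_1,\dots,R_K\in\mathbb C[t,v]$, each of degree at most $N$ in $t$ and at most $K$ in $v$, such that $\prod_iR_i(t,\psi(t))=0$ whenever $\psi(t)$ is finite.

**LEMMA 2.1.** (a) *The set $\mathcal A(N,K)$ is closed under multiplication by positive constants and under pointwise limits of sequences. The maximum of $j$ of its members lies in $\mathcal A(N,jK)$.*

(b) *For $\psi\in\mathcal A(N,K)$ there is $L>0$ such that $L^{-1}t^{-N}\le|\psi(t)|\le Lt^N$ for all large $t$ at which $\psi(t)$ is finite and nonzero.*

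*Proof.* In (a), only the limits need an argument. Normalize the coefficient vectors of the polynomials and pass to a subsequence along which all $K$ of them converge. The limit polynomials are nonzero and satisfy the required identity.

For (b), regard $R_i$ as a polynomial in $v$. For large $t$, the modulus of each nonzero coefficient lies between a positive constant and a multiple of $t^N$. Apply Cauchy's root bound to $R_i$ and to its reciprocal polynomial. □

We use three facts from algebra.

* **(F1)** Algebraically dependent polynomials of degree at most $\delta\ge1$ in $n$ variables satisfy a nonzero polynomial relation of degree at most $\delta^n$. This is Perron's bound; see [2].
* **(F2)** If the components of a polynomial map $p:\mathbb C^n\to\mathbb C^n$ are algebraically independent, then its generic fiber is finite. Its cardinality is the degree of the field of rational functions on $\mathbb C^n$ over $\mathbb C(p)$ [5, Proposition 7.16].
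* **(F3)** A system of $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, of bidegrees at most $(\delta_i,\delta_i')$, has no more isolated solutions than the coefficient of $\theta^{n_1}$ in $\prod_i(\delta_i\theta+\delta_i')$ [10].

**LEMMA 2.2.** *Let $p:\mathbb C^n\to\mathbb C^n$ be a polynomial map of degree at most 3 whose generic fiber has at most $N$ points, and let $t$ be one of the variables. Then $R(t,p)\equiv0$ for a nonzero polynomial $R$ of total degree at most $3^n$ and of degree at most $N$ in its first argument.*

*Proof.* If the components of $p$ are algebraically dependent, (F1) gives a relation that does not involve the first argument. Otherwise, apply (F1) to $(t,p)$, and let $R$ be an irreducible factor of the resulting relation with $R(t,p)\equiv0$. Then $R$ involves its first argument. By Gauss's lemma it is a minimal polynomial of $t$ over $\mathbb C(p)$, so (F2) bounds its degree in that argument by $N$. □

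Let $w=(\xi,z,y)\in\mathbb R^s\times\mathbb R^a\times\mathbb R^b$, where $a,b\ge0$. A polynomial is *block-affine* if it has degree at most one in each of these three blocks.

**PROPOSITION 2.3.** *Let $\phi$ be block-affine. Let each of finitely many functions $g_j(w,t)$ be*

* (I) *a block-affine function of $(\xi,z)$ plus a constant multiple of $t$,*
* (II) *an affine function of $y$, or*
* (III) *a block-affine function of $(\xi,y)$,*

*with at most $\kappa$ functions of type* (III). *Then $\psi(t)=\sup\{\phi(w):g_j(w,t)\ge0\ \forall j\}$ belongs to $\mathcal A(N,K)$, where*

$$N=\min\Big\{2^{s+1}\binom{s+2a+2b+1}{s},\ \ 4^{a+2b+\kappa+1}\binom{2s+2a+2b+1}{a}\Big\}\tag{2.1}$$

*and $K$ depends only on $s,a,b$ and the number of constraints.*

*Proof.* The constraints $M\pm w_i\ge0$ are of types (I) and (II). If they are added, the optimal values converge pointwise to $\psi$ as $M\to\infty$. By Lemma 2.1 we may therefore assume that they are present. For a vector $\alpha$ and a positive vector $\beta$, put

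$$\psi_{\alpha,\beta}(t)=\sup\{\phi(w)+\alpha w:g_j(w,t)+\beta_j\ge0\ \forall j\}.$$

By compactness, $\psi_{\alpha,\beta}(t)\to\psi(t)$ as $(\alpha,\beta)\to0$, also when $\psi(t)=-\infty$. It suffices to show that $\psi_{\alpha,\beta}\in\mathcal A(N,K)$ for almost all $(\alpha,\beta)$.

By Sard's theorem, for almost every $\beta$ the vector $-\beta_J$ is a regular value of $g_J(\cdot,t)$ for every index set $J$ and every $t\in\mathbb N$. The gradients of the active constraints are then linearly independent at every feasible point.

Let $J$ be the active set at a maximizer. Write $J=J_1\cup J_2$, where $J_1$ collects the constraints of type (I) and $J_2$ the others. Linear independence gives

$$|J|\le s+a+b,\qquad |J_2|\le b+\kappa.\tag{2.2}$$

For any $J$ satisfying (2.2), let $\Lambda=\phi+\sum_{j\in J}\lambda_jg_j$ and

$$p_J(w,\lambda,t)=\big(-\nabla_w\Lambda,\ -g_J,\ \phi-w\nabla_w\Lambda\big).$$

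This is a polynomial map of degree at most 3 from $\mathbb C^n$ to $\mathbb C^n$, where $n=s+a+b+|J|+1$. At a maximizer with active set $J$ and Lagrange multiplier $\lambda$, it takes the value $(\alpha,\beta_J,\psi_{\alpha,\beta}(t))$.

We claim that the generic fiber of $p_J$ has at most $N$ points. It is empty if the components of $p_J$ are algebraically dependent, and finite otherwise. The fiber over $(\alpha,\beta_J,v)$ is given by four groups of equations:

1. $\nabla_\xi\Lambda=-\alpha_\xi$;
2. $g_j=-\beta_j$ for $j\in J_1$;
3. $\nabla_z\Lambda=-\alpha_z$, $\nabla_y\Lambda=-\alpha_y$, and $g_j=-\beta_j$ for $j\in J_2$;
4. $\phi+\alpha w=v$.

First, split the variables into $\xi$ and $(z,y,\lambda,t)$. The bidegrees in the four groups are at most $(0,2)$, $(1,1)$, $(1,1)$, and $(1,2)$. By (F3) there are at most $2^{s+1}\binom{a+b+|J|+1}{s}$ solutions. With (2.2), this gives the first term in (2.1).

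Second, replace each $\xi_i$ and each $\lambda_j$ with $j\in J_1$ by the square of a new variable in these equations. A generic fiber avoids the coordinate hyperplanes, since their images have dimension less than $n$. The substitution therefore multiplies the number of solutions by $2^{s+|J_1|}$.

Now split the variables into $z$ and all the others. The $s+|J_1|$ equations of groups 1 and 2 have bidegree at most $(1,2)$. Here we use that $\nabla_\xi\Lambda$ does not contain $\xi$ and that constraints of type (I) do not contain $y$. The remaining $a+b+|J_2|+1$ equations have bidegree at most $(1,4)$. By (F3) the new system has at most

$$\binom na\,2^{s+|J_1|}\,4^{a+b+|J_2|+1}$$

solutions. Dividing by $2^{s+|J_1|}$ and using (2.2) gives the second term in (2.1). The claim follows.

Lemma 2.2 now yields nonzero polynomials $R_J(t,\alpha,\beta_J,v)$ of degree at most $N$ in $t$ and total degree at most $3^n$. For almost all real $(\alpha,\beta)$, none of them vanishes identically in $(t,v)$, and their product vanishes at $(t,\psi_{\alpha,\beta}(t))$ whenever this value is finite. Thus $\psi_{\alpha,\beta}\in\mathcal A(N,K)$ with $K$ as asserted. □

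## 3. The order of two-stage recourse models.

We arrange the rows so that

$$W(\xi)=\begin{pmatrix}W_0\\A(\xi)\end{pmatrix},$$

where $W_0$ is constant and $A(\xi)$ has $k$ rows, and we split $z=(z^0,z^1)$ accordingly. Put

$$\Xi_t=\Xi\cap[-t,t]^s,\qquad\Pi_0=\{y\ge0:\|W_0y\|_\infty\le1\},\qquad\Pi(\xi)=\{y\in\Pi_0:\|A(\xi)y\|_\infty\le1\}.$$

For large $t$, let $\omega(t)$ be the least constant such that

$$|\Phi(\xi,u)-\Phi(\xi',u)|\le\omega(t)\|\xi-\xi'\|_1\qquad(\xi,\xi'\in\Xi_t,\ \|u\|_\infty\le1),$$

and let

$$Z(t)=\sup\{\|z\|_1:z\in D(\xi),\ \xi\in\Xi_t\},$$

$$U(t)=\sup\{\|y\|_1:y\in\Pi(\xi),\ q(\xi)y\le1,\ \xi\in\Xi_t\}.$$

If $D(\xi)$ is nonempty and bounded, then the second-stage problem is solvable for every $u$, and $\Phi(\xi,\cdot)$ is the support function of $D(\xi)$. The Lipschitz condition in (A) therefore means that $\omega$ is finite. Constants implicit in estimates for $t\to\infty$ may depend on the model.

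**LEMMA 3.1.** (a) *If* (A) *holds and $\omega(t)=O(t^N)$ with $N\ge0$, then the order is at most $N+2$.*

(b) *If* (R) *holds, then $Z$ and $U$ are finite and $\omega\le L(1+Z)^2U$ for some constant $L$. In particular,* (A) *holds.*

*Proof.* Part (a) is contained in [15, Proposition 3.3]. Indeed, $Z(t)=O(t^{N+1})$, and $h(\xi)-T(\xi)x=O(t)$ on $\Xi_t$ for bounded $x$. So $f_0(\cdot,x)$ has Lipschitz constant $O(t\omega(t)+Z(t))=O(t^{N+1})$ on $\Xi_t$.

For (b), suppose that $Z(t)=\infty$. Normalizing and passing to a limit gives $\xi\in\Xi_t$ and $z\ne0$ with $W(\xi)^\top z\le0$, contrary to the boundedness of $D(\xi)$. Likewise, $U(t)=\infty$ gives a nonzero $y\ge0$ with $W(\xi)y=0$ and $q(\xi)y\le0$, contrary to strict dual feasibility.

Let $\xi,\xi'\in\Xi_t$ and $\|u\|_\infty\le1$. Let $z$ be dual optimal for $(\xi,u)$ and let $y$ be primal optimal for $(\xi',u)$. Since $q(\xi')y\le Z(t)$, we have $\|y\|_1\le(1+Z(t))U(t)$. Dual feasibility of $z$ gives

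$$\begin{aligned}\Phi(\xi,u)-\Phi(\xi',u)&\le z\big(W(\xi')-W(\xi)\big)y-\big(q(\xi')-q(\xi)\big)y\\&\le L(1+Z(t))\,\|y\|_1\,\|\xi-\xi'\|_1.\qquad\square\end{aligned}$$

**THEOREM 3.2.** *There is an absolute constant $C$ such that, for all $k,s\ge1$,*

$$r_A(k,s)\le C^{\min\{k,s\}}\binom{k+s}{s},\qquad r_R(k,s)\le C^{\min\{k,s\}}\binom{k+s-1}{s}.$$

*Proof.* Both right-hand sides are nondecreasing in $k$ and $s$. We may therefore assume that $k\le d$ and, after passing to the affine hull, that $\Xi$ has interior points.

*The bound under* (A). For $0<\tau\le1$, let

$$\psi_\tau(t)=\sup\{\Phi(\xi,u)-\Phi(\xi',u):\xi\in\Xi_t,\ \xi'=\xi\pm\tau e_i\in\Xi,\ 1\le i\le s,\ \|u\|_\infty\le1\}.$$

On a convex body, the $\|\cdot\|_1$-Lipschitz constant of a Lipschitz function is the essential supremum of the moduli of its partial derivatives. Hence, for large $t$,

$$\omega(t)\le\liminf_{\tau\to0}\frac{\psi_\tau(t)}\tau\le\limsup_{\tau\to0}\frac{\psi_\tau(t)}\tau\le\omega(t+1).\tag{3.1}$$

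For fixed $\xi$ and $\xi'$, duality shows that the supremum over $u$ equals

$$\sup\{z^0W_0y+z^1A(\xi')y-q(\xi')y:\ z\in D(\xi),\ y\in\Pi(\xi')\}.\tag{3.2}$$

This value is finite, $D(\xi)$ is a polytope, and $\Pi(\xi')$ contains no line. So it suffices to let $z$ and $y$ range over vertices.

At a vertex $z$ of $D(\xi)$, the active columns of $W(\xi)$ have rank $d$. Among them there is a set $I$ of $d-k$ columns for which $W_{0,I}$ is invertible, and

$$z^0=(W_{0,I}^\top)^{-1}\big(q_I(\xi)-A_I(\xi)^\top z^1\big).\tag{3.3}$$

A vertex $y$ of $\Pi(\xi')$ lies in the relative interior of a face $F$ of $\Pi_0$, and $\dim F\le k$. Otherwise $y$ could be moved in both directions along a nonzero vector that is parallel to $F$ and lies in $\ker A(\xi')$.

Fix the index $i$, the sign, a set $I$ with $W_{0,I}$ invertible, and a face $F$ of dimension at most $k$. Substitute (3.3) into (3.2), and parametrize the affine hull of $F$ by an affine map defined on $\mathbb R^k$. The objective is then block-affine in $\xi$, $z^1$, and the parameter of $y$. The constraints are of the following types:

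* $\xi\in\Xi_t$, $\xi'\in\Xi$, and $z\in D(\xi)$ are of type (I);
* $y\in\Pi_0$ is of type (II);
* $\|A(\xi')y\|_\infty\le1$ consists of $2k$ constraints of type (III).

Every feasible point of this program gives a feasible point of (3.2), and every pair of vertices is covered by one such program. Thus $\psi_\tau$ is the maximum of finitely many functions of the kind considered in Proposition 2.3, with $a=b=k$ and $\kappa=2k$. The number and the sizes of these programs do not depend on $\tau$. Hence all $\psi_\tau/\tau$ lie in one class $\mathcal A(N,K)$, where

$$N=\min\Big\{2^{s+1}\binom{s+4k+1}{s},\ \ 4^{5k+1}\binom{2s+4k+1}{k}\Big\}.$$

By a diagonal argument, $\psi_\tau/\tau$ converges pointwise on $\mathbb N$, with values in $[-\infty,\infty]$, along some sequence $\tau\to0$. Lemma 2.1 and (3.1) give $\omega(t)=O(t^N)$, so the order is at most $N+2$. The stated bound follows from

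$$(j/i)^i\le\binom ji\le(3j/i)^i\qquad(1\le i\le j),\tag{3.4}$$

using the first term of the minimum if $s\le k$ and the second if $k\le s$.

*The bound under* (R). If $k\ge s$, then $\binom{k+s}{s}\le2\binom{k+s-1}{s}$ and the first part suffices. Let $k<s$. We estimate $U$ and $Z$ separately.

As above, each vertex of $\{y\in\Pi(\xi):q(\xi)y\le1\}$ lies on a face of $\Pi_0$ of dimension at most $k+1$. Apply Proposition 2.3 on each such face, with $a=0$, $b=k+1$, and $\kappa=2k+1$. This gives $U(t)=O(t^{N_0})$ with $N_0=4^{4k+4}$.

Let finitely many vectors $y^j$ generate the cone $\{y\ge0:W_0y=0\}$. By complete recourse, the vectors $A(\xi)y^j$ positively span $\mathbb R^k$. Therefore

$$\mu(t)=\min\Big\{\max_j z^1A(\xi)y^j:\ \|z^1\|_\infty=1,\ \xi\in\Xi_t\Big\}>0.$$

On each facet of the cube $\|z^1\|_\infty\le1$, we maximize $-\theta$ subject to $\theta\ge z^1A(\xi)y^j$ for all $j$ and $\xi\in\Xi_t$. The largest of these values is $-\mu(t)$. Proposition 2.3 applies with first block $(\xi,\theta)\in\mathbb R^{s+1}$, $a=k-1$, and $b=\kappa=0$. By Lemma 2.1,

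$$1/\mu(t)=O(t^{N_1}),\qquad N_1=4^k\binom{2s+2k+1}{k-1}.$$

Every $z\in D(\xi)$ with $\xi\in\Xi_t$ satisfies $z^1A(\xi)y^j\le q(\xi)y^j=O(t)$. Hence $z^1=O(t^{N_1+1})$, and (3.3), applied at the vertices, gives $Z(t)=O(t^{N_1+2})$. By Lemma 3.1 the order is at most $2N_1+N_0+6$. By (3.4), this is at most $C^k\binom{k+s-1}{k-1}$. □

In particular, $r_R(1,s)\le C$ for every $s$.

We turn to lower bounds. Let $\Xi=[1,\infty)\times[0,1]^{s-1}$, and denote the first coordinate of $\xi$ by $t$. Consider finitely many forms $g_j(\xi,z)$ that are affine in $\xi$ and linear in $z\in\mathbb R^k$, where one coordinate of $z$ is called $z_0$. They form a *chain of depth $N$* if the following two conditions hold.

* **(C1)** For each $\xi\in\Xi$, the only $z\ge0$ with $g_j(\xi,z)\le0$ for all $j$ is $z=0$.
* **(C2)** For each $t\ge1$ there are $\xi(t)\in\Xi$ with first coordinate $t$ and $z(t)\ge0$ with $z_0(t)=1$ such that $\sum_j[g_j(\xi(t),z(t))]_+\le t^{-N}$.

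Given a chain, let all entries of $q$ be 1 and define $W$ by

$$D(\xi)=\{z:\ g_j(\xi,z)\le1\ \forall j,\ \ -z_i\le1\ \forall i\}.$$

Take $X=[0,1]$, $h=0$, and $T=-e_0$. Then $f_0(\xi,x)=x\,(c+\varphi(\xi))$, where $\varphi(\xi)=\max\{z_0:z\in D(\xi)\}\ge0$.

**PROPOSITION 3.3.** *This model satisfies* (R) *and has order at least $N$. Moreover, let $P$ have compact support, let $c=-1-\int\varphi\,dP$, and let $1\le r<N$. Then there are compactly supported probability measures $Q_t$ such that, as $t\to\infty$,*

$$\zeta_r(P,Q_t)\to0,\qquad v(Q_t)-v(P)\to1,\qquad d_\infty(S_\varepsilon(P),S_\varepsilon(Q_t))\to1\quad(0\le\varepsilon\le1).$$

*Proof.* The point $0$ is strictly feasible, and the recession cone of $D(\xi)$ is trivial by (C1). So (R) holds. By (C2), $t^Nz(t)\in D(\xi(t))$, whence $\varphi(\xi(t))\ge t^N$. Functions in $\mathcal F_r$ are $O(t^r)$ along $\xi(t)$, so the order is at least $N$.

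Choose $\gamma\in(r,N)$ and put $Q_t=(1-t^{-\gamma})P+t^{-\gamma}\delta_{\xi(t)}$. Then $\zeta_r(P,Q_t)=O(t^{r-\gamma})$. The objective of (1.1) is linear in $x$. Its slope is $-1$ for $P$ and at least $c+t^{N-\gamma}$ for $Q_t$. Thus $v(P)=-1$ and $S_\varepsilon(P)=[1-\varepsilon,1]$, while $v(Q_t)=0$ for large $t$ and $S_\varepsilon(Q_t)\to\{0\}$. □

*Example 3.4 (few rows).* Let $n\ge1$ and $\nu\ge2$. The variables are $z_0,\dots,z_n$. The parameters are $t$ and $\xi_{ij}$ for $1\le i\le n$, $1\le j<\nu$. With $\xi_{i0}=1$ and $z_{n+1}=0$, take the forms

$$z_0-tz_1,\qquad \xi_{i,j-1}z_i-\xi_{ij}z_0,\qquad \xi_{i,\nu-1}z_i-z_{i+1}\qquad(1\le i\le n,\ 1\le j<\nu).$$

Suppose that all of them are nonpositive at some $z\ge0$. If $z_0=0$, the middle forms with $j=1$ give $z=0$. Otherwise we may take $z_0=1$. Then $z_1>0$, $\xi_{ij}\ge z_i^j$, and $z_{i+1}\ge z_i^\nu$, which contradicts $z_{n+1}=0$. So (C1) holds.

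For (C2), put $z_0=1$, $z_i=t^{-\nu^{i-1}}$, and $\xi_{ij}=z_i^j$. All forms vanish except $\xi_{n,\nu-1}z_n=t^{-\nu^n}$. This chain has

$$k=n+1,\qquad s=1+n(\nu-1),\qquad N=\nu^n.$$

*Example 3.5 (few parameters).* Let $s,\nu\ge2$. The parameters are $t,\xi_2,\dots,\xi_s$. The variables are $z_0$ and $z_{ij}$ for $1\le i\le s$, $1\le j<\nu$. With $z_{i0}=z_0$ and $\xi_{s+1}=0$, take all forms $z_{ij}-z_0$ together with

$$z_{1,j-1}-tz_{1j},\qquad z_{1,\nu-1}-\xi_2z_0,\qquad \xi_iz_{i,j-1}-z_{ij},\qquad \xi_iz_{i,\nu-1}-\xi_{i+1}z_0,$$

where $2\le i\le s$ and $1\le j<\nu$. Suppose that all are nonpositive at some $z\ge0$. Then $z_0=0$ implies $z=0$. If $z_0=1$, then $\xi_2\ge t^{1-\nu}>0$ and $\xi_{i+1}\ge\xi_i^\nu$, which contradicts $\xi_{s+1}=0$. So (C1) holds.

For (C2), put $z_0=1$, $z_{1j}=t^{-j}$, and, for $2\le i\le s$, $\xi_i=t^{-(\nu-1)\nu^{i-2}}$ and $z_{ij}=\xi_i^j$. The only positive form has the value $\xi_s^\nu$. This chain has

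$$k=1+s(\nu-1),\qquad N=(\nu-1)\nu^{s-1}.$$

In both examples every column of $W$ has at most two nonzero entries. The second stage is thus a generalized network flow problem with unit costs and random gains.

**THEOREM 3.6.** *Let $k,s\ge2$. Then*

$$r_R(k,s)\ge\Big\lceil\frac{s}{k-1}\Big\rceil^{k-1}\ \text{ if }k\le s,\qquad r_R(k,s)\ge\frac12\Big\lceil\frac ks\Big\rceil^{s}\ \text{ if }k>s.$$

*Consequently,* (1.3) *and* (1.4) *hold with an absolute constant $C$.*

*Proof.* If $k\le s$, use Example 3.4 with $n=k-1$ and $\nu=\lceil s/(k-1)\rceil\ge2$. It has at most $s$ parameters. If $k>s$, use Example 3.5 with $\nu=\lceil k/s\rceil\ge2$. It has at most $k$ rows. Proposition 3.3 gives the two inequalities.

By (3.4), $\binom{k+s-1}{s}$ is at most $(6s/(k-1))^{k-1}$ in the first case and at most $(6k/s)^s$ in the second. This proves the lower bound in (1.3). The remaining inequalities follow from Lemma 3.1 and Theorem 3.2. □

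In Example 3.4 each parameter occurs in at most two entries of $W$, and $\nu=2$ gives order at least $2^{k-1}$. The second occurrence is necessary.

**PROPOSITION 3.7.** *Assume* (R), *let $\Xi$ be a product of closed intervals, and let each parameter occur in at most one entry of $(W,q)$. Then the order is at most $4k+5$.*

*Proof.* As $\xi$ ranges over $\Xi_t$, the entries vary independently in intervals $\underline W\le W\le\overline W$ and $\underline q\le q\le\overline q$. For large $t$, the endpoints are affine in $t$. We argue as is usual for interval systems [11].

A point $z$ of a given orthant lies in some $D(\xi)$, $\xi\in\Xi_t$, if and only if $\widehat W^\top z\le\overline q$. Here $\widehat W$ takes its $i$th row from $\underline W$ if $z_i\ge0$ on the orthant, and from $\overline W$ otherwise. Similarly, $y\ge0$ is feasible in the definition of $U(t)$ if and only if $\underline Wy\le\mathbf 1$, $\overline Wy\ge-\mathbf 1$, and $\underline qy\le1$.

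These sets are polytopes by Lemma 3.1. By Cramer's rule, the coordinates of their vertices come from a finite list of rational functions of $t$. The numerators have degree at most $k+1$ in the first case and at most $2k+1$ in the second. Hence $Z(t)=O(t^{k+1})$ and $U(t)=O(t^{2k+1})$, and Lemma 3.1 completes the proof. □

The next construction supplies further models satisfying (A).

**LEMMA 3.8.** *Let $p=\max_jp_j$ be positive on $\Xi$, where the $p_j$ are polynomials of degree at most 6 with $M$ terms in total. Then there are data $(W,q)$ satisfying* (A)*, with $O(M)$ rows, columns, and nonzero entries, such that $\Phi(\xi,xe_1)=x/p(\xi)$ for all $x\ge0$. Each entry is $0$, $\pm1$, $\pm\xi_i$, or a coefficient of some $p_j$.*

*Proof.* Introduce a dual variable $z_\mu$ for each monomial $\mu$ that divides a term of some $p_j=\sum_\mu p_{j\mu}\mu$. For each $\mu\ne1$, choose a parameter $\xi_i$ dividing $\mu$ and require $z_\mu=\xi_iz_{\mu/\xi_i}$, written as two inequalities. Require also $z_1\ge0$ and $\sum_\mu p_{j\mu}z_\mu\le1$ for all $j$. Then $D(\xi)$ is the segment from $0$ to $(\mu(\xi)/p(\xi))_\mu$. Its endpoint is Lipschitz continuous on bounded subsets of $\Xi$. □

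**COROLLARY 3.9.** *For models with rational data that are known to satisfy* (A)*, it is NP-hard to distinguish order at most 2 from order at least $2^{s/3}$.*

*Proof.* Take a 3-CNF formula of length $n$ in $m\le n$ variables. Use the parameters $t\ge1$, $\xi\in[0,1]^n$, and $\eta\in[0,1]^m$, so that $s\le3n$. For each clause, let $\ell(\eta)$ be the sum of its literals, read as $\eta_j$ or $1-\eta_j$. With $\xi_{n+1}=0$, let $p$ be the maximum of all the polynomials

$$1-t\xi_1,\qquad\xi_i^2-\xi_{i+1},\qquad\eta_j(1-\eta_j),\qquad1-\ell(\eta).$$

The first two families ensure $p>0$. Lemma 3.8 gives a model with $f_0=x/p$ on $X=[0,1]$.

If $\eta$ is a satisfying assignment, then $p=t^{-2^n}$ at $\xi_i=t^{-2^{i-1}}$, and the order is at least $2^n$. If there is no such assignment, the maximum of the last two families is bounded away from zero on $[0,1]^m$. Then $1/p$ has Lipschitz constant $O(t)$ on $\Xi_t$, and the order is at most 2. □

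## 4. Multiperiod models.

In the models of [15, section 4], the second stage consists of $l$ periods with constraints

$$W_{jj}y_j=h_j(\xi)-W_{j,j-1}(\xi)y_{j-1},\qquad y_j\in Y_j\qquad(j=1,\dots,l),$$

where $y_0=x$ and the matrices $W_{jj}$ are fixed. Corollary 4.3 of [15] states (1.2) with $r=l+1$. It assumes relatively complete recourse and the kernel condition $\ker W_{jj}\cap Y_j^\infty=\{0\}$ for $j<l$, where $Y_j^\infty$ is the recession cone.

Its proof uses relatively complete recourse period by period: every feasible partial decision can be continued. The corollary must be read in this sense, because feasibility of the second stage as a whole is not sufficient.

*Example 4.1.* Let $l=2$, $X=\Xi=[0,1]$, and $c=-1$. The first period has the constraints $y_{11}+y_{12}=x$, $y_1\ge0$, and the cost $2y_{12}$. The second has the constraints $y_2=-\xi y_{11}$, $y_2\ge0$, and no cost. The kernel condition holds, and the second stage is feasible for all $(\xi,x)$. However, $f_0(0,x)=-x$, while $f_0(\xi,x)=x$ for $\xi>0$. So $v(\delta_\xi)$ is discontinuous at $\xi=0$.

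If every period has complete recourse but the kernel condition is dropped, the order for $l=2$ can be exponential instead of 3. This happens even for bounded integrands.

**PROPOSITION 4.2.** *For every $n\ge1$ there is a two-period model with $n+2$ parameters and $O(n)$ rows and columns that satisfies* (R)*, has complete recourse in each period, and has $0\le f_0\le1$. At some $P$ with finite moments of all orders, the first estimate in* (1.2) *fails for every $r<2^n+1$, whatever the constant and the neighborhood.*

*Proof.* Take the chain of Example 3.4 with $\nu=2$, so that $N=2^n$, and add a parameter $\eta\in[0,1]$. Let $c=0$ and $X=[0,1]$. The first period chooses $(z,u,u')\ge0$ subject to $u-u'=0$, at the cost $u+u'$. The second chooses $y^+,y^-\ge0$ subject to

$$y_0^+-y_0^-=1-\eta z_0,\qquad y_j^+-y_j^-=g_j(\xi,z)\quad(j\ge1),$$

at the cost $\sum_{j\ge0}y_j^+$. Each period has complete recourse, and

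$$f_0((\xi,\eta),x)=\min_{z\ge0}\Big\{[1-\eta z_0]_++\sum_{j\ge1}[g_j(\xi,z)]_+\Big\}\in[0,1].$$

A nonnegative solution of the homogeneous equations with nonpositive cost has $u=u'=0$ and $y^+=0$. Then $z=0$ by (C1), and hence $y^-=0$. By Motzkin's transposition theorem the dual is strictly feasible, so (R) holds.

At $(\xi(t),0)$ the integrand equals 1. At $(\xi(t),2t^{-N})$, $t\ge2$, it is at most $1/2$, as the choice $z=t^Nz(t)/2$ shows. Let $P=\sum_{t=2}^\infty2^{1-t}\delta_{(\xi(t),0)}$, and obtain $Q_t$ by moving the atom at $(\xi(t),0)$ to $(\xi(t),2t^{-N})$. Then

$$v(P)-v(Q_t)\ge2^{-t},\qquad\zeta_r(P,Q_t)=O(2^{-t}t^{r-1-N}).$$

For $r<N+1$, the distance tends to zero and the quotient of these two quantities tends to infinity. □

## 5. Empirical approximations.

Let $P_M$ be the empirical measure of $M$ independent samples from $P$. If $\Xi$ is bounded, all the metrics $\zeta_r$ are equivalent, and under (A) the empirical objective converges uniformly on bounded sets at the rate $M^{-1/2}$ [15, Theorem 5.2]. Chains of powers then affect the constants instead of the order.

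**THEOREM 5.1.** *For every $n\ge4$ there is a model satisfying* (A) *with $X=[0,1]$, $\Xi=[0,1]^{2n}$, and $O(n^2)$ rows, columns, and nonzero entries, whose coefficients come from a finite set of rationals independent of $n$, and which has the following property. If $P$ is the uniform distribution on $\Xi$ and $0\le\varepsilon<1/2$, then*

$$S_\varepsilon(P)\subseteq[0,\varepsilon],\qquad\mathbb P\big(S_\varepsilon(P_M)=[1-\varepsilon,1]\big)\ge1-M\,2^{-2^n}\quad(M\in\mathbb N).$$

*Proof.* Denote the parameters by $\xi,\eta\in[0,1]^n$, and put $\xi_0=\eta_0=1/2$ and $\xi_{n+1}=0$. Define

$$p(\xi)=\max_{1\le i\le n+1}(\xi_{i-1}^4-\xi_i),\qquad g(\eta)=\max_{1\le j\le n}(2+\eta_j-\eta_{j-1}^2).$$

We have $p>0$, since $p\le0$ would force $\xi_{n+1}>0$. Each polynomial defining $g$ is positive on the cube. Thus $pg$ and $p\max\{2,g\}$ are positive, and each is the maximum of the $O(n^2)$ pairwise products of the polynomials involved. Two copies of the construction in Lemma 3.8 give a model satisfying (A) with

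$$f_0((\xi,\eta),x)=\frac{x}{pg}+\frac{1-x}{p\max\{2,g\}}-x.$$

This function is affine in $x$ with slope

$$\sigma(\xi,\eta)=\frac1{p(\xi)}\Big[\frac1{g(\eta)}-\frac12\Big]_+-1.$$

If $g(\eta)<2$, then $\eta_j<\eta_{j-1}^2$ for all $j$, so $\eta_n<2^{-2^n}$. Hence $\sigma=-1$ outside a set of probability at most $2^{-2^n}$. This proves the assertion about $P_M$. It remains to show that $\int\sigma\,dP\ge1$.

Let $\delta_j=4\cdot8^{-2^j}$, so that $\delta_0=1/2$ and $\delta_{j-1}^2=4\delta_j$. On the box $\delta_j\le\eta_j\le2\delta_j$, $1\le j\le n$, we have $2-g\ge2\delta_n$ and therefore $1/g-1/2\ge\delta_n/2\ge8^{-2^n}$. The box has volume at least $8^{-2^{n+1}}$. Thus

$$\int\Big[\frac1g-\frac12\Big]_+d\eta\ge2^{-9\cdot2^n}.$$

Next, let $m_i=(2\cdot4^i+1)/3$, so that $m_0=1$ and $m_i+1=4m_{i-1}$. On the box $2^{-m_i-1}\le\xi_i\le2^{-m_i}$, $1\le i\le n$, we have $\xi_{i-1}^4\le\xi_i$ for $i\le n$, and so $p=\xi_n^4\le2^{-4m_n}$. By induction, $\sum_{i=1}^n(m_i+1)\le2m_n$, so this box has volume at least $2^{-2m_n}$. Thus

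$$\int\frac{d\xi}{p}\ge2^{2m_n}\ge2^{4^n}.$$

By independence, $\int\sigma\,dP\ge2^{4^n-9\cdot2^n}-1\ge1$ for $n\ge4$. □

Fixed recourse does not allow this behavior. For a fixed-recourse model satisfying (A), with $X=[0,1]$, $\Xi$ a unit cube, and rational data of encoding length $\ell$, Cramer's rule bounds $|f_0|$ and its Lipschitz constant in $x$ by $2^{\mathrm{poly}(\ell)}$. Hoeffding's inequality on a grid then shows that $2^{\mathrm{poly}(\ell)}$ samples approximate the objective uniformly, to any fixed accuracy and confidence.

## 6. Conclusions.

The growth function in the stability theorem of [15] can always be taken to be a polynomial whose degree depends only on the numbers $k$ of random rows and $s$ of random parameters. For regular models with $k,s\ge2$, the worst-case order is $\binom{k+s-1}{s}$ up to a factor $C^{\min\{k,s\}}$. No order that is polynomial in the size of the model is valid in general, even for generalized networks with unit costs. Such bounds need further structure, for instance that of Proposition 3.7 or the period-by-period assumptions discussed in section 4.

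Two gaps remain. We have not determined the best constant $C$ in (1.3). For models that satisfy (A) but not (R), our bounds differ by an additional factor $1+s/k$. For fixed $k\ge2$ they place the growth of $r_A(k,s)$ between $s^{k-1}$ and $s^k$, and we do not know its exact exponent.
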